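\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\scalar}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The total curvature of the entropic central path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allamigeon, Aznag, Gaubert and Hamdi (2020) showed that the entropic and logarithmic central paths have the same tropicalization. We show that this agreement does not extend to their Euclidean total curvature. By a theorem of Dedieu, Malajovich and Shub, the total curvature of the logarithmic central path is $O(n)$ on average over the bounded cells of any generic hyperplane arrangement in $\R^n$. Our main result is that, for the entropic barrier, the largest possible average is $2^{\Theta(n)}$, and is $\Theta(n^q)$ for $n+q$ hyperplanes with $q$ fixed. The upper bounds follow from an exact result: over polytopes of dimension $n\geq 3$ with $N$ vertices, the supremum of the total curvature of the entropic central path is $\pi(2N-n-3)$. We also build linear programs, with a non-unique optimum, whose logarithmic central path is a line segment while the entropic one has exponential total curvature.
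\end{abstract}

\maketitle

\section{Introduction}

The \emph{entropic barrier} of a full-dimensional polytope $\Pcal\subset\R^n$ is the Fenchel conjugate of $\theta\mapsto\log\int_\Pcal e^{\scalar{\theta}{x}}dx$. Bubeck and Eldan~\cite{BE15} proved that it is a self-concordant barrier with parameter $(1+o(1))n$, and Chewi~\cite{Che21} lowered the parameter to $n$. For the problem of minimizing $\scalar{c}{x}$ over $\Pcal$, where $c\neq0$, its central path is the curve
\begin{equation}\label{eq:path}
\Ecal_{\Pcal,c}(\eta)\coloneqq\Bigl(\int_\Pcal e^{-\eta\scalar{c}{x}}dx\Bigr)^{-1}\int_\Pcal e^{-\eta\scalar{c}{x}}\,x\,dx\qquad(\eta>0)\,,
\end{equation}
where $1/\eta$ is the weight of the barrier; see~\cite[Proposition~4]{AAGH20}. We write $\kappa(\Pcal,c)$ for the total curvature of this curve.

Total curvature is a classical measure of the geometric complexity of central paths~\cite{DMS05,DSV12}. For the logarithmic barrier, Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} showed that it can be exponential, by reading lower bounds off the tropical central path, a piecewise linear log-limit. On average, however, it is small. Recall that $m>n$ hyperplanes of $\R^n$ are in \emph{general position} if any $n$ of them meet in exactly one point and no $n+1$ of them meet. They then determine $\binom{m}{n}$ vertices and $\binom{m-1}{n}$ bounded cells.

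\begin{theorem*}[Dedieu, Malajovich and Shub~\cite{DMS05}]
For every arrangement in general position in $\R^n$ and every $c\neq0$, the total curvature of the primal logarithmic central path, averaged over the bounded cells, is at most $2\pi(n-1)$.
\end{theorem*}

Later work has shown that the choice of the barrier matters little at large scale. Allamigeon, Aznag, Gaubert and Hamdi~\cite{AAGH20} proved, under positivity and regularity assumptions, that the entropic and logarithmic central paths have the same tropicalization. They deduced that the tropical entropic central path can have exponentially many pieces. Allamigeon, Gaubert and Vandame~\cite{AGV22} extended the coincidence to all self-concordant barriers. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADL22} then gave a method based on the logarithmic barrier which matches, up to a polynomial factor, the number of steps of any method following a self-concordant central path. This raises the question of how far the coincidence found in~\cite{AAGH20} goes. Do the two paths have comparable total curvature, at least on average? Tropical lower bounds cannot separate them, since such bounds apply to both.

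We answer this question in the negative. Let $\bar\kappa(n,m)$ be the supremum, over all arrangements of $m$ hyperplanes in general position in $\R^n$ and all $c\neq0$, of the average of $\kappa(\Pcal,c)$ over the bounded cells $\Pcal$. Our main result is the following.

\begin{theorem}\label{th:average}
For all integers $q\geq1$ and $n>4q$,
\begin{equation}\label{eq:average}
\pi\Bigl(\frac{n}{22q}\Bigr)^q\leq\bar\kappa(n,n+q)\leq2\pi\Bigl(\frac{4n}{q}\Bigr)^q\,.
\end{equation}
Moreover, for all $n\geq60$,
\begin{equation}\label{eq:exp}
\pi e^{\lfloor n/60\rfloor}\leq\sup_{m>n}\bar\kappa(n,m)\leq\pi(n+1)2^{n+1}\,.
\end{equation}
\end{theorem}

Thus a linear bound already fails with $n+2$ hyperplanes. The upper bound in~\eqref{eq:average} holds for each individual cell, so for fixed $q$ the average can be as large as the worst case, up to a constant factor. The upper bounds come from our second result, which determines the worst case exactly in terms of the number of vertices.

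\begin{theorem}\label{th:vertices}
If $\Pcal\subset\R^n$ is a full-dimensional polytope with $N$ vertices and $c\neq0$, then
\[
\kappa(\Pcal,c)\leq\pi(2N-n-3)\,.
\]
For all $N>n\geq3$, the right-hand side is the supremum of $\kappa(\Pcal,c)$ over such pairs $(\Pcal,c)$.
\end{theorem}

For instance, a three-dimensional polytope with $m$ facets has at most $2m-4$ vertices, so its entropic central paths have total curvature at most $\pi(4m-14)$. Finally, we separate the two barriers on a single linear program without redundant inequalities.

\begin{theorem}\label{th:line}
For every $q\geq2$, there are a polytope of dimension $2q+5$ with $3q+9$ facets and a nonzero objective vector such that:
\begin{enumerate}[(i)]
\item the central path of the logarithmic barrier of the facet inequalities is a line segment;
\item the entropic central path crosses some hyperplane at least $2^{q-1}$ times, and its total curvature exceeds $\pi(2^{q-1}-2)$.
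\end{enumerate}
The objective in this example is minimized on a face of positive dimension.
\end{theorem}

The idea behind Theorems~\ref{th:average} and~\ref{th:line} is that the Laplace transform of a polytope contains an exponential term for each vertex, although these terms are usually hidden by larger ones. We add a few variables so that one linear form of the point~\eqref{eq:path} computes a high-order derivative of such a transform. Differentiation reweights the vertices, and each of them becomes dominant in turn. The resulting oscillations have a very small amplitude, and we turn them into curvature by a linear change of coordinates. For this reason, our results concern the geometry of the path and imply no lower bound on the number of iterations of interior point methods. They also leave open the growth of $\bar\kappa(n,m)$ when $m\geq2n$.

Several ingredients are borrowed. Our cells are built from deformed products in the manner of Klee and Minty~\cite{KM72} and Amenta and Ziegler~\cite{AZ99}, and their Laplace transforms are given by a vertex formula of the Brion--Lawrence type~\cite{Bri88,Law91}. The upper bound applies the shape-preserving properties of totally positive bases, which are well known in geometric design; see Carnicer, Goodman and Pe\~na~\cite{CGP95}.

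Section~\ref{sec:prelim} collects the facts we need on curvature and splines. Theorems~\ref{th:vertices} and~\ref{th:average} are proved in Sections~\ref{sec:vertices} and~\ref{sec:average} respectively, and Section~\ref{sec:line} gives the example of Theorem~\ref{th:line}.

\section{Preliminaries on total curvature and splines}\label{sec:prelim}

The \emph{total curvature} $\kappa(\gamma)$ of an injective curve $\gamma\colon(0,\infty)\to\R^n$ is the supremum, over all inscribed polygonal lines, of the sum of the angles between consecutive edge vectors. For regular $C^2$ curves, it equals the integral of the curvature with respect to arc length~\cite{Mil50,AR89}. The path~\eqref{eq:path} is smooth, regular and injective, because the derivative of $\scalar{c}{\Ecal_{\Pcal,c}(\eta)}$ is the negative of a nonzero variance. It tends to the centroid of $\Pcal$ as $\eta\to0$. It also commutes with invertible affine changes of coordinates, applied to both the polytope and the objective function.

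We say that a function $g\colon(0,\infty)\to\R$ \emph{has $k$ turns} if there are $\eta_0<\dots<\eta_{k+1}$ such that the differences $g(\eta_{i+1})-g(\eta_i)$ are nonzero and alternate in sign. It may have more. A function that changes sign $k+1$ times has $k$ turns, and the derivative of a smooth function with $k$ turns has at least $k$ zeros. The following lemma is standard.

\begin{lemma}\label{lemma:turns}
Let $\gamma\colon(0,\infty)\to\R^n$ be an injective curve.
\begin{enumerate}[(i)]
\item If no function $\scalar{u}{\gamma}$ with $u\in\R^n$ has $k+1$ turns, then $\kappa(\gamma)\leq\pi k$.
\item If $\scalar{u}{\gamma}$ has $k$ turns and $T_\sigma x\coloneqq x+\sigma\scalar{u}{x}u$, then $\liminf_{\sigma\to+\infty}\kappa(T_\sigma\gamma)\geq\pi k$.
\item If injective curves $\gamma_j$ converge pointwise to $\gamma$, then $\kappa(\gamma)\leq\liminf_j\kappa(\gamma_j)$.
\end{enumerate}
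\end{lemma}

\begin{proof}
The angle between two nonzero vectors is $\pi$ times the probability that their scalar products with a uniform random unit vector have opposite signs. Summing over an inscribed polygonal line gives~(i). For~(ii), inscribe the polygonal line with parameters $\eta_0,\dots,\eta_{k+1}$. The directions of its edges under $T_\sigma$ tend alternately to those of $u$ and $-u$. Statement~(iii) holds because the angles of a polygonal line with nonzero edges depend continuously on its vertices.
\end{proof}

In~\cite{DMS05}, the primal path is measured together with its slack variables. This convention makes no difference here. Our upper bounds hold for every injective affine image of the path. Our lower bounds carry over by Lemma~\ref{lemma:turns}(iii), after multiplying all the inequalities by a small positive number.

Given real numbers $\tau_0,\dots,\tau_{n+1}$, not all equal, the \emph{B-spline} with these knots is the density of $\sum_i\theta_i\tau_i$, where $\theta$ is uniformly distributed on $\{\theta\in\R_{\geq0}^{n+2}\colon\sum_i\theta_i=1\}$; see~\cite{CS66}. Consider a nondecreasing sequence $\tau_1,\dots,\tau_{L+n+1}$ in which no value occurs more than $n+1$ times. For $1\leq i\leq L$, let $M_i$ be the B-spline with knots $\tau_i,\dots,\tau_{i+n+1}$. We use the following classical facts.
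\begin{enumerate}[(F1)]
\item A B-spline whose $n+2$ knots form a subsequence of $\tau$ is a nonnegative combination of the $M_i$ (knot insertion; see~\cite[Chapter~XI]{dB01}).
\item The $M_i$ are linearly independent, and $\sum_ia_iM_i$ has at most as many sign changes as the sequence $(a_i)$, zero entries being ignored~\cite[Chapters~IX and~XI]{dB01}.
\item Let $g$ be piecewise continuous, compactly supported, not almost everywhere zero, and with at most $k$ sign changes. Then $\widehat g(\eta)\coloneqq\int e^{-\eta y}g(y)\,dy$ has at most $k$ real zeros, counted with multiplicity (Descartes' rule; see~\cite[Part~V, Chapter~1]{PS76}).
\item Let $g_1,\dots,g_k$ be smooth functions on an interval. If the Wronskians $W(g_1,\dots,g_j)$ vanish nowhere for $1\leq j\leq k$, then every nontrivial combination of $g_1,\dots,g_k$ has at most $k-1$ zeros~\cite[Chapter~XI, Section~1]{KS66}.
\end{enumerate}

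\section{Proof of Theorem~\ref{th:vertices}}\label{sec:vertices}

By Lemma~\ref{lemma:turns}(iii), it suffices to prove the upper bound for a dense set of vectors $c$. Theorem~\ref{th:vertices} therefore follows from Lemma~\ref{lemma:turns}(i)--(ii) and the next two propositions.

\begin{proposition}\label{prop:upper}
Suppose that $\scalar{c}{\cdot}$ takes distinct values at the $N$ vertices of $\Pcal$. Then no function $\scalar{u}{\Ecal_{\Pcal,c}}$ has $2N-n-2$ turns.
\end{proposition}

\begin{proof}
Let $\tau$ be the sorted list of these $N$ values, each written twice. It defines $2N-n-1$ B-splines $M_i$. Triangulate $\Pcal$ without new vertices, and consider a simplex of the triangulation, with vertices $v_0,\dots,v_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. Adding together two coordinates of a uniform point of an $(n+1)$-simplex gives a point of an $n$-simplex, with density proportional to the merged coordinate. Hence the image of the measure $\lambda_j\,dx$ under $\scalar{c}{\cdot}$ is a positive multiple of the B-spline with knots
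\[
\scalar{c}{v_0},\dots,\scalar{c}{v_n},\scalar{c}{v_j}\,.
\]
By~(F1), it is a nonnegative combination of the $M_i$. We now use $1=\sum_j\lambda_j$ and $x=\sum_j\lambda_jv_j$, and sum over the triangulation. This gives numbers $\omega_i\geq0$ and points $p_i\in\Pcal$ such that
\[
Z(\eta)\coloneqq\int_\Pcal e^{-\eta\scalar{c}{x}}dx=\sum_i\omega_i\widehat M_i(\eta)\,,\qquad
\int_\Pcal e^{-\eta\scalar{c}{x}}\,x\,dx=\sum_i\omega_i\widehat M_i(\eta)\,p_i\,.
\]
Discard the indices with $\omega_i=0$ and renumber the others from $1$ to $L\leq2N-n-1$, keeping their order. With $b_i\coloneqq\omega_i\widehat M_i/Z$, we have $\sum_ib_i=1$ and $\Ecal_{\Pcal,c}=\sum_ib_ip_i$. As the path is not constant, $L\geq2$.

Let $1\leq k<L$ and let $(\beta_0,\dots,\beta_k)\neq0$. The function $Z\cdot(\beta_0+\sum_{i=1}^k\beta_ib_i)$ is the Laplace transform of
\[
\sum_{i=1}^k(\beta_0+\beta_i)\,\omega_iM_i+\beta_0\sum_{i=k+1}^L\omega_iM_i\,.
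\]
The sequence of coefficients of this spline is nonzero and has at most $k$ sign changes. By~(F2) and~(F3), the function $\beta_0+\sum_{i=1}^k\beta_ib_i$ has no zero of order $k+1$. This means that
\[
W(1,b_1,\dots,b_k)=W(b_1',\dots,b_k')
\]
vanishes nowhere. The derivative of $\scalar{u}{\Ecal_{\Pcal,c}}$ is a combination of $b_1',\dots,b_{L-1}'$. By~(F4), it either vanishes identically or has at most $L-2\leq2N-n-3$ zeros.
\end{proof}

\begin{proposition}\label{prop:sharp}
For all $N>n\geq3$, there are a full-dimensional polytope $\Pcal\subset\R^n$ with $N$ vertices and vectors $c\neq0$ and $u$ such that $\scalar{u}{\Ecal_{\Pcal,c}}$ has $2N-n-3$ turns.
\end{proposition}

\begin{proof}
We start with $n=3$. Put $k\coloneqq N-3\geq1$, so that $2k$ turns are required. For $t>1$, let $V$ be the piecewise linear function on $\R_{\geq0}$ which interpolates $V(0)=0$ and $V(t^{2i})=t^i$ for $1\leq i\leq k$, and is constant after $t^{2k}$. Its slopes are strictly decreasing. Set $\Omega\coloneqq\{(y,x)\colon y\geq0,\ 0\leq x\leq V(y)\}$, and let $\bar y(\eta)$ be the mean of $y$ for the density proportional to $e^{-\eta y}$ on $\Omega$. Then
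\[
\eta\,\bar y(\eta)=\frac{\int_0^\infty sV(s/\eta)e^{-s}ds}{\int_0^\infty V(s/\eta)e^{-s}ds}\,.
\]
For fixed $s>0$ and $1\leq i\leq k$, we have $V(st^{2i-1/2})\sim st^{i-1/2}$ and $V(st^{2i+1/2})\sim t^i$ as $t\to\infty$. Moreover, $V(s/\eta)\leq\max(1,s)V(1/\eta)$ by concavity and monotonicity. By dominated convergence, $\eta\,\bar y(\eta)$ tends to $2$ for $\eta=t^{-2i+1/2}$, and to $1$ for $\eta=t^{-2i-1/2}$.

We fix a large $t$. The function $g(\eta)\coloneqq\bar y(\eta)-3/(2\eta)$ then alternates in sign at $2k$ points $\eta_1<\dots<\eta_{2k}$, with $g(\eta_1)<0<g(\eta_{2k})$. Since $g$ tends to $0$ at infinity, there is $\eta_{2k+1}>\eta_{2k}$ with $g(\eta_{2k+1})<g(\eta_{2k})$.

For $Y>t^{2k}$ and $H>0$, let $\Pcal_{Y,H}$ be the pyramid with apex $(0,0,H)$ over the polygon with vertices $(0,0,0)$, $(Y,0,0)$ and $(t^{2i},t^i,0)$ for $1\leq i\leq k$. It has $N$ vertices. In coordinates $(y,x,w)$, take the objective $y+w$ and the linear form $y-\frac32w$. As $Y,H\to\infty$, the pyramids increase to $\Omega\times\R_{\geq0}$, up to a null set. So the value of the linear form along the path converges pointwise to $g$. For all large $Y$ and $H$, its successive differences at $\eta_1,\dots,\eta_{2k+1}$ thus alternate in sign, the first being positive. For fixed $H$, the value of the form at the centroid of $\Pcal_{Y,H}$ tends to $+\infty$ with $Y$. Taking $Y$ large and then $\eta_0$ close to $0$, we can prepend a negative difference. This gives $2k$ turns.

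It remains to pass from $(n,N)$ to $(n+1,N+1)$ while gaining one turn. Translate $\Pcal$ so that $0\in\Pcal$, and let $\Pcal_H\coloneqq\conv\bigl((\Pcal\times\{0\})\cup\{(0,H)\}\bigr)$. Take the objective $\scalar{c}{x}+w$ and the linear form $\scalar{u}{x}\pm H^{-1/2}w$. As $H\to\infty$, the polytope $\Pcal_H$ increases to $\Pcal\times\R_{\geq0}$ up to a null set. Hence the value of the form along the path converges pointwise to $\scalar{u}{\Ecal_{\Pcal,c}}$, and the existing turns persist. At the centroid of $\Pcal_H$, the form equals $\pm\sqrt H/(n+2)+O(1)$. One of the two signs therefore gives an additional turn.
\end{proof}

\section{Proof of Theorem~\ref{th:average}}\label{sec:average}

We first build a family of polytopes whose Laplace transforms have a rapidly oscillating derivative. Fix integers $q\geq1$ and $K\geq2$, put $d\coloneqq q(K-1)$, and fix an integer $r\geq d$. For a parameter $t>1$, let
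\[
\alpha_{a,j}\coloneqq t^{jK^{q-a}}\qquad(1\leq a\leq q,\ 0\leq j<K)\,.
\]
Given $x_0\in\R$, consider the following equations in the variables $s_{a,j}$ and $x_1,\dots,x_q$:
\begin{equation}\label{eq:chain}
\sum_{j=0}^{K-1}s_{a,j}=x_{a-1}\,,\qquad\sum_{j=0}^{K-1}\alpha_{a,j}s_{a,j}=x_a\qquad(1\leq a\leq q)\,.
\end{equation}
We identify their solution set with $\R^d$ through the coordinates $s_{a,j}$ with $j\geq1$. Let $I$ be the set of multi-indices $i\in\{0,\dots,K-1\}^q$ with $i_q=K-1$. For $i\in I$, define the polyhedron $\Qcal_i(x_0)\subset\R^d$ by
\begin{equation}\label{eq:signs}
s_{a,j}\geq0\quad\text{if }j\leq i_a\,,\qquad s_{a,j}\leq0\quad\text{if }j>i_a\,.
\end{equation}
Choose $\bar\alpha_a>\alpha_{a,i_a}$, smaller than $\alpha_{a,i_a+1}$ when $i_a<K-1$. On $\Qcal_i(x_0)$, we have $x_q\geq0$ and
\[
\bar\alpha_ax_{a-1}-x_a=\sum_j|\bar\alpha_a-\alpha_{a,j}|\,|s_{a,j}|\,.
\]
It follows that all the $x_a$ are nonnegative, and that all the variables are $O(x_0)$. So $\Qcal_i(x_0)$ is bounded, and it is empty if $x_0<0$. If $x_0>0$, the inequalities~\eqref{eq:signs} hold strictly when the coordinates $s_{a,j}$ with $j\geq1$ are small and have the prescribed signs.

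For $j\in\{0,\dots,K-1\}^q$, set
\[
h_j\coloneqq\prod_{a=1}^q\alpha_{a,j_a}\,,\qquad
\gamma_j\coloneqq\prod_{a=1}^q\frac{\alpha_{a,j_a}^{\,r-(a-1)(K-1)}}{\prod_{l\neq j_a}(\alpha_{a,j_a}-\alpha_{a,l})}\,.
\]
Below, the relation $j\leq i$ between multi-indices is entrywise.

\begin{lemma}\label{lemma:derivative}
Let $i\in I$ and let $\varphi$ be a smooth function on $\R_{\geq0}$. The function $G(x_0)\coloneqq\int_{\Qcal_i(x_0)}\varphi(x_q)\,ds$ is smooth on $(0,\infty)$, and
\[
G^{(r)}(1)=\pm\sum_{j\leq i}\gamma_j\,\varphi^{(r-d)}(h_j)\,,
\]
where the sign depends only on $i$.
\end{lemma}

\begin{proof}
Let $\psi$ be piecewise continuous and zero on the negative axis, and let $\psi_k$ denote its $k$-fold primitive vanishing there. Let $0<\alpha_0<\dots<\alpha_{K-1}$, $x>0$ and $0\leq p<K$. Let $D$ be the set of $(s_0,\dots,s_{K-1})$ with sum $x$ such that $s_j\geq0$ for $j\leq p$ and $s_j\leq0$ for $j>p$. We claim that
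\begin{equation}\label{eq:level}
\int_D\psi\Bigl(\sum_j\alpha_js_j\Bigr)ds_1\cdots ds_{K-1}=(-1)^{K-1-p}\sum_{j\leq p}\frac{\psi_{K-1}(\alpha_jx)}{\prod_{l\neq j}(\alpha_j-\alpha_l)}\,.
\end{equation}
Indeed, fix the variables $s_l$ with $l>p$. The others range over a simplex, and the Hermite--Genocchi formula for divided differences shows that the integral over this simplex is
\[
\sum_{j\leq p}\frac{\psi_p\bigl(\alpha_jx+\sum_{l>p}(\alpha_l-\alpha_j)s_l\bigr)}{\prod_{l\leq p,\,l\neq j}(\alpha_j-\alpha_l)}\,.
\]
Integrating over $s_l\leq0$ raises the order of the primitive by one and divides the $j$th term by $\alpha_l-\alpha_j$. This proves~\eqref{eq:level}.

We extend $\varphi$ by zero and apply~\eqref{eq:level} for $a=q,q-1,\dots,1$ in turn. Each intermediate integral is extended by zero to negative arguments, which is legitimate because $x_a\geq0$ on $\Qcal_i(x_0)$. The $(K-1)$-fold primitive of $y\mapsto\varphi_k(\beta y)$ is $\beta^{-(K-1)}\varphi_{k+K-1}(\beta y)$. So the factor $\alpha_{a,j_a}^{-(K-1)}$ appears once for each of the $a-1$ levels treated after level $a$, and we obtain
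\[
G(x_0)=\pm\sum_{j\leq i}\gamma_jh_j^{-r}\,\varphi_d(h_jx_0)\,.
\]
Differentiating $r$ times completes the proof.
\end{proof}

\begin{lemma}\label{lemma:signs}
If $t$ is large enough, then for every $i\in I$ the function
\[
F_i(\eta)\coloneqq\sum_{j\leq i}\gamma_je^{-\eta h_j}
\]
changes sign at least $(K-1)\nu_i$ times on $(0,\infty)$, where $\nu_i\coloneqq\prod_{a<q}(i_a+1)$.
\end{lemma}

\begin{proof}
We write $\val$ for the degree in $t$ of a rational function. The integer $\val h_j=\sum_aj_aK^{q-a}$ is strictly increasing in $j$ for the lexicographic order. We claim that $\val\gamma_j$ is strictly increasing too.

The denominator of the $a$th factor of $\gamma_j$ has valuation $K^{q-a}\sum_{l\neq j_a}\max(j_a,l)$. This increases by $pK^{q-a}$ when $j_a$ goes from $p$ to $p+1$. Such a step therefore increases $\val\gamma_j$ by
\[
\bigl(r-(a-1)(K-1)-p\bigr)K^{q-a}\,.
\]
Put $\rho_a\coloneqq r-a(K-1)$, which is nonnegative for $0\leq a\leq q$. Since $0\leq p\leq K-2$, the first factor above lies between $\rho_a+1$ and $\rho_{a-1}$. If $j$ and $j'$ first differ in position $a$, with $j_a<j_a'$, we deduce that
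\[
\val\gamma_{j'}-\val\gamma_j\geq(\rho_a+1)K^{q-a}-\rho_a\sum_{b>a}(K-1)K^{q-b}>0\,.
\]
This proves the claim.

Now take $j\leq i$ and $\eta_j\coloneqq t^{-1/2}/h_j$. In the sum $F_i(\eta_j)$, the terms after $j$ in the lexicographic order carry a factor at most $e^{-\sqrt t}$. The terms before $j$ are $o(|\gamma_j|)$ by the claim. Hence $F_i(\eta_j)\sim\gamma_j$ as $t\to\infty$. The sign of $\gamma_j$ is $(-1)^{\sum_a(K-1-j_a)}$. It alternates along each of the $\nu_i$ blocks of $K$ consecutive multi-indices in which only $j_q$ varies.
\end{proof}

The next lemma allows a linear form of the central path to compute $G^{(r)}(1)$. For $w=(w_0,\dots,w_r)$, define
\[
z(w)\coloneqq\sum_{j=0}^r(-1)^j\binom rjw_j\,,\qquad\ell(w)\coloneqq\sum_{j=0}^r(j+1)w_j\,,
\]
and let $\Delta\coloneqq\{w\in\R_{\geq0}^{r+1}\colon\|w\|_1\leq1\}$.

\begin{lemma}\label{lemma:probe}
Let $G$ be bounded and measurable on $(-\infty,1]$ and smooth on $(0,1]$, and let $\eta>0$. As $\eps\to0^+$,
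\begin{align}
\int_{\R_{\geq0}^{r+1}}z(w)\,G(1-\eps\ell(w))\,e^{-\eta\|w\|_1}dw&=\frac{r!}{\eta^{2r+2}}\,G^{(r)}(1)\,\eps^r+O(\eps^{r+1})\,,\label{eq:probe1}\\
\int_\Delta z(w)\,G(1-\eps\ell(w))\,dw&=\frac{r!}{(2r+2)!}\,G^{(r)}(1)\,\eps^r+O(\eps^{r+1})\,.\label{eq:probe2}
\end{align}
\end{lemma}

\begin{proof}
For $\theta$ near $0$, a partial fraction decomposition gives
\[
\int_{\R_{\geq0}^{r+1}}z\,e^{-\theta\ell-\|w\|_1}dw
=\prod_{j=0}^r\frac1{1+(j+1)\theta}\;\sum_{j=0}^r\frac{(-1)^j\binom rj}{1+(j+1)\theta}
=\frac{r!\,\theta^r}{\prod_{j=0}^r(1+(j+1)\theta)^2}\,.
\]
Thus the integral of the polynomial $z\,(-\ell)^k/k!$ against $e^{-\|w\|_1}$ is $0$ for $k<r$ and $r!$ for $k=r$. This polynomial is homogeneous of degree $k+1$. So the integral is multiplied by $\eta^{-(k+r+2)}$ when the weight is replaced by $e^{-\eta\|w\|_1}$, and by $1/(k+r+2)!$ when it is replaced by the indicator function of $\Delta$. It remains to insert the expansion
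\[
G(1-y)=\sum_{k=0}^rG^{(k)}(1)\frac{(-y)^k}{k!}+O(y^{r+1})\,,
\]
which holds uniformly for $y\geq0$ because $G$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:average}]
Given $n>4q$, take $K\coloneqq\lceil n/(2q)\rceil\geq3$. Then $2d=2q(K-1)<n$, so $r\coloneqq n-d-1$ satisfies $r\geq d$. Fix $t$ as in Lemma~\ref{lemma:signs}. Consider the solutions $(w,s)$ of~\eqref{eq:chain} with $x_0\coloneqq1-\eps\ell(w)$, where $\eps>0$. We identify them with $\R^{r+1}\times\R^d=\R^n$. The equations $w_j=0$ and $s_{a,j}=0$ define $r+1+qK=n+q$ hyperplanes. For $i\in I$, the sets
\[
\Pcal_i\coloneqq\{(w,s)\colon w\geq0,\ s\in\Qcal_i(1-\eps\ell(w))\}
\]
are distinct cells of this arrangement. They are bounded, since $\eps\ell(w)\leq1$ on each of them. We use the objective function $x_q+\sum_jw_j$.

The value of the linear form $z$ at the point with parameter $\eta$ of the entropic central path of $\Pcal_i$ has the sign of the integral in~\eqref{eq:probe1}, where $G$ is the function of Lemma~\ref{lemma:derivative} for $\varphi(y)=e^{-\eta y}$. This integral equals
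\[
\pm\,r!\,\eta^{-2r-2}(-\eta)^{r-d}F_i(\eta)\,\eps^r+O(\eps^{r+1})\,.
\]
The sign changes of Lemma~\ref{lemma:signs} involve finitely many values of $\eta$. Hence, for one sufficiently small $\eps$ and all $i\in I$, the form $z$ has $(K-1)\nu_i-1\geq(K-2)\nu_i$ turns along the path of $\Pcal_i$.

The form $z$ is the same for all cells, so we can apply one map $T_\sigma$ of Lemma~\ref{lemma:turns}(ii) to the whole arrangement and to the objective. We then perturb the hyperplanes into general position. Each $\Pcal_i$ is bounded and contains a point satisfying all its inequalities strictly. It therefore persists as a bounded cell, and its path~\eqref{eq:path} converges pointwise as the perturbation tends to zero. By Lemma~\ref{lemma:turns}(ii)--(iii),
\[
\binom{n+q-1}{n}\,\bar\kappa(n,n+q)\geq\pi(K-2)\sum_{i\in I}\nu_i=\pi(K-2)\Bigl(\frac{K(K+1)}2\Bigr)^{q-1}\,.
\]
On the other hand,
\[
\binom{n+q-1}{n}=\frac q{n+q}\binom{n+q}q\leq e^q\Bigl(1+\frac nq\Bigr)^{q-1}\leq e^q(2K+2)^{q-1}\,.
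\]
As $K\geq3$, $K\geq n/(2q)$ and $8e<22$, we obtain
\[
\bar\kappa(n,n+q)\geq4\pi\Bigl(1-\frac2K\Bigr)\Bigl(\frac K{4e}\Bigr)^q\geq\pi\Bigl(\frac n{22q}\Bigr)^q\,.
\]
Choosing $q=\lfloor n/60\rfloor$ gives the lower bound in~\eqref{eq:exp}, because $60/22>e$.

We turn to the upper bounds. A polytope defined by $n+q$ inequalities has at most $\binom{n+q}q\leq(e(n+q)/q)^q\leq(4n/q)^q$ vertices, so Theorem~\ref{th:vertices} gives the upper bound in~\eqref{eq:average}. For any $m>n$, each vertex of an arrangement in general position lies in $2^n$ cells. The average number of vertices of a bounded cell is therefore at most
\[
2^n\binom mn\Big/\binom{m-1}n=\frac{2^nm}{m-n}\leq(n+1)2^n\,.
\]
Theorem~\ref{th:vertices} now gives the upper bound in~\eqref{eq:exp}.
\end{proof}

\section{A winding entropic central path with a straight logarithmic counterpart}\label{sec:line}

We apply the lemmas of Section~\ref{sec:average} with $K=2$, $d=q$, $r=q+2$ and $i=(1,\dots,1)$. In this case $x_a-x_{a-1}=(\alpha_{a,1}-1)s_{a,1}$. So $x_1,\dots,x_q$ can serve as coordinates on $\Qcal_i(x_0)$, with a constant Jacobian, and $\Qcal_i(x_0)$ becomes a deformed cube. With $x_0\coloneqq1-\eps\ell(w)$, $Y\coloneqq t^{2^q}$ and $0<\eps<1/(q+3)$, consider the linear program
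\begin{equation}\label{eq:LP}
\begin{array}{r@{\quad}l}
\text{minimize}&y\\[\jot]
\text{subject to}&w_0,\dots,w_{q+2}\geq0\,,\enspace w_0+\dots+w_{q+2}\leq1\,,\\[\jot]
&x_{a-1}\leq x_a\leq t^{2^{q-a}}x_{a-1}\qquad(1\leq a\leq q)\,,\\[\jot]
&-x_q\leq v\leq x_q\,,\enspace-y\leq v\leq y\,,\enspace y\leq Y\,.
\end{array}
\end{equation}
It has $3q+9$ inequalities in the $2q+5$ variables $(w,x_1,\dots,x_q,v,y)$.

\begin{proof}[Proof of Theorem~\ref{th:line}]
On the feasible set, $0<x_0\leq1$ and $0<x_q<Y$. For every $w\in\Delta$, the point $(x_1,\dots,x_q)$ ranges over a combinatorial cube. For every such point, $(v,y)$ ranges over a pentagon. In particular, each inequality defines a facet. The optimal face is given by $v=y=0$.

The objective and the logarithmic barrier are invariant under $v\mapsto-v$. Since the points of the logarithmic central path are unique minimizers, they satisfy $v=0$. On the hyperplane $v=0$, the barrier is the sum of $-2\log y-\log(Y-y)$ and a function of $(w,x)$ alone, whereas the objective is $y$. So $(w,x)$ is constant along the path, which is a segment parallel to the $y$-axis.

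For the entropic path, integrating $e^{-\eta y}$ over the pentagon gives
\[
\varphi(x_q)\coloneqq\frac2{\eta^2}\bigl(1-e^{-\eta x_q}\bigr)-\frac2\eta\,e^{-\eta Y}x_q\,,
\qquad\text{so that}\qquad\varphi''(x_q)=-2e^{-\eta x_q}\,.
\]
The value of $z(w)$ along the path has the sign of the integral in~\eqref{eq:probe2}, where $G$ is the function of Lemma~\ref{lemma:derivative} for this $\varphi$. As $r-d=2$, we have $G^{(r)}(1)=\pm2F_i(\eta)$. We choose $t$ as in Lemma~\ref{lemma:signs}, and then $\eps$ small enough. Since $\nu_i=2^{q-1}$, the path crosses the hyperplane $z(w)=0$ at least $2^{q-1}$ times, and $z$ has $2^{q-1}-1$ turns along it.

By Lemma~\ref{lemma:turns}(ii), a suitable invertible linear image of~\eqref{eq:LP} has an entropic central path of total curvature greater than $\pi(2^{q-1}-2)$. The same map sends the logarithmic central path to that of the new program, which is therefore still a segment.
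\end{proof}

\end{document}
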